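# A SHORT PROOF OF CONVERGENCE FOR THE TIME-DISCRETIZED MONOTONIC SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salomon [*ESAIM: M2AN* (2007) 77–93] showed that the implicit time-discretized monotonic schemes of quantum control converge to a critical point of the discrete cost functional. We give a short proof under the same assumptions: a bounded dipole operator, a bounded non-negative observable, and relaxation parameters in $[0,2[$ that are not both zero. The time step and the positive penalization are arbitrary. Two consecutive sweeps form a path along which one minorant of the cost functional increases, and a single identity on the edges of this path controls both the gain and the gradient. Beyond calculus, we use only the classical Łojasiewicz inequality, at one point. The known rates follow, as does the convergence of the explicit scheme under the known restriction on its time step.

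**Mathematics Subject Classification.** 49J20, 68W40.

*Keywords and phrases.* Quantum control, monotonic schemes, discrete gradient, Łojasiewicz inequality.

## INTRODUCTION

The algorithms of Tannor *et al.* [14] and of Zhu and Rabitz [15], which belong to the two-parameter family of Maday and Turinici [9], are standard tools for computing laser fields in quantum control. They seek a real field $\varepsilon$ maximizing

$$\langle\psi(T)|O|\psi(T)\rangle-\alpha\int_0^T\varepsilon(t)^2\,dt,\qquad\text{where}\quad i\partial_t\psi=(H_0+V-\mu\varepsilon)\psi,\quad\psi(0)=\psi_{init}.$$

Here $H_0$ is the kinetic energy, $V$ the potential, $\mu$ the dipole operator and $O$ the observable. The field is updated alternately in a forward and a backward sweep in time, in such a way that the functional never decreases. Maday, Salomon and Turinici [8] constructed time discretizations with the same property. Salomon [11, Thm. 4.5] then obtained the convergence of the discrete fields from the Łojasiewicz inequality, and Baudouin and Salomon [3] carried his strategy over to continuous time.

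The proof in [11] starts from a pointwise bound on the fields, taken from [8], and a formula for the gain of one iteration. It next computes the gradient and splits it into three terms. These are estimated using stability bounds for the state and the adjoint state, and an error bound for the discrete dipole operator. Finally, the set of limit points is analysed, and the Łojasiewicz inequality is made uniform near that set by a covering argument. General theorems on descent methods, such as that of Absil, Mahony and Andrews [1], address only this final stage: the estimates on the scheme must still be supplied.

Our purpose is to simplify these estimates as well. We group each backward sweep with the forward sweep of the *next* iteration. The resulting updates change one coordinate at a time, and all of them act on one function $G_k$ that touches the cost functional from below. In each active update, the mean slope of $G_k$ is a positive constant times the displacement. Summing gives the gain, and the mean value theorem bounds the gradient. We need no formula for the gradient, no comparison of adjoint states, no error bound for the discrete dipole operator, no pointwise bound on the fields and no study of the limit set. The cases in which one relaxation parameter vanishes, left to a remark in [11], are covered by the same argument.

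The ingredients are known separately. The convexity behind the minorant, and updates defined by an averaged derivative, appear in continuous time in Salomon and Turinici [12]. Schirmer and de Fouquieres [13] study Krotov-type methods as sequential coordinate updates. Steps proportional to a mean slope are those of the Itoh–Abe discrete gradient method [5], and our mean value argument is the one used for that method in [10, Thm. 1]; see also [4]. Tangent minorants are the basis of minorization–maximization algorithms [6]. The concluding argument is Łojasiewicz's, in the discrete form of [1], and we give it in full. Our contribution is to identify the schemes of [8] with such a coordinate path, and to derive the convergence theorem from that identification.

Section 1 defines the schemes. Section 2 establishes the edge identity and the two estimates, and Section 3 proves convergence. Rates are obtained in Section 4, and the explicit scheme is treated in the appendix.

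## 1. DISCRETE SETTING AND IMPLICIT SCHEMES

### 1.1. The cost functional

We work in a complex Hilbert space, such as $L^2(\Omega)$ or a space discretization of it. The bracket $\langle f|A|g\rangle=\langle f|Ag\rangle$ is linear in $g$, and $\|\cdot\|_*$ is the operator norm. Throughout the paper:

- $H_0$, $V$, $\mu$ and $O$ are self-adjoint, $\mu$ and $O$ are bounded, and $O\ge0$;
- $\mu$ commutes with $V$ (in [11] both are multiplication operators);
- $\|\psi_{init}\|=1$, $\alpha>0$, and $\Delta T=T/N$ with $T>0$ and $N\ge1$.

For $u=(u_0,\dots,u_{N-1})\in\mathbb R^N$ we write $|u|_1=\sum_j|u_j|$ and $|u|_\infty=\max_j|u_j|$. Gradients are vectors of partial derivatives.

Set $K=e^{-iH_0\Delta T/2}$. One step of the Strang splitting with field value $r$ is the unitary operator

$$U(r)=K\,e^{-iV\Delta T}e^{i\mu r\Delta T}K .$$

The final state and the discrete cost functional are

$$\Psi(u)=U(u_{N-1})\cdots U(u_0)\psi_{init},\qquad J(u)=\langle\Psi(u)|O|\Psi(u)\rangle-\alpha\Delta T\sum_{j}u_j^2. \tag{1}$$

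Since $\mu$ is bounded, $U$ is an everywhere norm-convergent power series in $r$. Hence $J$ is real analytic on $\mathbb R^N$.

### 1.2. The two sweeps

The discrete dipole operator is

$$\mu^*(h)=\int_0^1\mu\,e^{-i\mu xh\Delta T}\,dx, \tag{2}$$

which equals $(e^{-i\mu h\Delta T}-Id)/(-ih\Delta T)$ for $h\neq0$. Fix $\delta,\eta\in[0,2[$ with $(\delta,\eta)\ne(0,0)$, and arbitrary $\varepsilon^0,\tilde\varepsilon^0\in\mathbb R^N$. The states and adjoint states are given, for $k\ge0$, by

$$\psi^k_0=\psi_{init},\quad\psi^k_{j+1}=U(\varepsilon^k_j)\psi^k_j,\qquad\chi^k_N=O\psi^k_N,\quad\chi^k_j=U(\tilde\varepsilon^k_j)^{-1}\chi^k_{j+1}. \tag{3}$$

Iteration $k\ge1$ consists of the forward sweep ($j=0,\dots,N-1$)

$$\varepsilon^k_j=(1-\delta)\tilde\varepsilon^{k-1}_j-\frac\delta\alpha\operatorname{Im}\big\langle K\chi^{k-1}_j\big|\mu^*(\tilde\varepsilon^{k-1}_j-\varepsilon^k_j)\big|K\psi^k_j\big\rangle, \tag{4}$$

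followed by the backward sweep ($j=N-1,\dots,0$)

$$\tilde\varepsilon^k_j=(1-\eta)\varepsilon^k_j-\frac\eta\alpha\operatorname{Im}\big\langle K^{-1}\chi^k_{j+1}\big|\mu^*(\varepsilon^k_j-\tilde\varepsilon^k_j)\big|K^{-1}\psi^k_{j+1}\big\rangle. \tag{5}$$

Each right-hand side is a bounded continuous function of the scalar unknown, so each equation has a solution. If there are several, any of them may be chosen.

**Remark 1.1.** These are the schemes (17)–(18) of [11], with the propagator written as in [11, (7)] and the adjoint state in (5) indexed by $j+1$, as [11, (20)–(21)] require. In the excluded case $\delta=\eta=0$, the fields are never updated.

## 2. THE SWEEPS AS A COORDINATE PATH

Fix $k\ge1$. None of the constants in this section depends on $k$.

### 2.1. A tangent minorant

Define

$$G_k(u)=J(u)-\big\langle\Psi(u)-\psi^k_N\big|O\big|\Psi(u)-\psi^k_N\big\rangle .$$

The subtracted term is non-negative and vanishes at $u=\varepsilon^k$. Therefore

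$$G_k\le J,\qquad G_k(\varepsilon^k)=J(\varepsilon^k),\qquad\nabla G_k(\varepsilon^k)=\nabla J(\varepsilon^k). \tag{6}$$

Expanding the bracket cancels the term that is quadratic in $\Psi$:

$$G_k(u)=2\operatorname{Re}\langle\chi^k_N|\Psi(u)\rangle-\alpha\Delta T\sum_ju_j^2+\text{const}. \tag{7}$$

We have $\|\chi_N^k\|\le\|O\|_*$ and $\|U^{(n)}(r)\|_*\le(\Delta T\|\mu\|_*)^n$. So all second partial derivatives of $G_k$ are bounded on $\mathbb R^N$ by

$$L=2\Delta T^2\|\mu\|_*^2\|O\|_*+2\alpha\Delta T .$$

### 2.2. The edge identity

The backward sweep of iteration $k$ turns $\varepsilon^k$ into $\tilde\varepsilon^k$, one coordinate at a time. The forward sweep of iteration $k+1$ then turns $\tilde\varepsilon^k$ into $\varepsilon^{k+1}$. Together they trace a path with $2N$ edges, of length

$$\ell_k=|\tilde\varepsilon^k-\varepsilon^k|_1+|\varepsilon^{k+1}-\tilde\varepsilon^k|_1 .$$

An edge in direction $j$ consists of the points

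$$(\varepsilon^m_0,\dots,\varepsilon^m_{j-1},\ r,\ \tilde\varepsilon^k_{j+1},\dots,\tilde\varepsilon^k_{N-1}),$$

where $r$ runs from an old value $s$ to a new value $t$, as follows.

| Sweep | $m$ | $s$ | $t$ | Parameter $\omega$ |
|---|---|---|---|---|
| backward | $k$ | $\varepsilon^k_j$ | $\tilde\varepsilon^k_j$ | $\eta$ |
| forward | $k+1$ | $\tilde\varepsilon^k_j$ | $\varepsilon^{k+1}_j$ | $\delta$ |

By (3) and (7), the restriction of $G_k$ to this line is

$$g(r)=2\operatorname{Re}\langle\chi^k_{j+1}|U(r)|\psi^m_j\rangle-\alpha\Delta T\,r^2+\text{const}. \tag{8}$$

Call the edge *active* if $\omega\ne0$. On an inactive edge, $t=s$.

**Lemma 2.1.** *On every active edge,*

$$\int_0^1g'\big(s+x(t-s)\big)\,dx=c\,(t-s),\qquad\text{where}\quad c=\alpha\Delta T\Big(\frac2\omega-1\Big)>0. \tag{9}$$

*Proof.* Let $I$ be the imaginary part occurring in the update (4) or (5) that defines the edge, so that $t=(1-\omega)s-\omega I/\alpha$. As $\mu$ commutes with $V$,

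$$U'(r)=i\Delta T\;U(s)K^{-1}\,\mu e^{i\mu(r-s)\Delta T}\,K=i\Delta T\;K\,\mu e^{i\mu(r-s)\Delta T}\,K^{-1}U(s). \tag{10}$$

By (2), the mean of $\mu e^{i\mu(r-s)\Delta T}$ over the edge is $\mu^*(s-t)$. On a forward edge, use the first expression in (10) and $U(s)^{-1}\chi^k_{j+1}=\chi^k_j$. On a backward edge, use the second and $U(s)\psi^k_j=\psi^k_{j+1}$. In both cases, (8) shows that the mean of $g'$ is

$$-2\Delta T\,I-\alpha\Delta T(s+t).$$

Substituting $-I=\alpha s+\alpha(t-s)/\omega$ gives (9). $\square$

### 2.3. Gain and gradient

**Lemma 2.2.** *There are constants $\gamma,\lambda>0$ such that, for all $k\ge1$,*

$$J(\varepsilon^{k+1})-J(\varepsilon^k)\ge\gamma\,\ell_k^2,\qquad|\nabla J(\varepsilon^k)|_\infty\le\lambda\,\ell_k. \tag{11}$$

*Proof.* Let $c_-$ and $c_+$ be positive lower and upper bounds for the coefficients $c$ in (9).

Multiplying (9) by $t-s$ gives $g(t)-g(s)\ge c_-(t-s)^2$, which also holds on inactive edges. Sum over the $2N$ edges. By (6) and the Cauchy–Schwarz inequality,

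$$J(\varepsilon^{k+1})-J(\varepsilon^k)\ge G_k(\varepsilon^{k+1})-G_k(\varepsilon^k)\ge\frac{c_-}{2N}\,\ell_k^2 .$$

Every direction $j$ has an active edge. By (9) and the mean value theorem, that edge contains a point $z$ with $|\partial_jG_k(z)|\le c_+\ell_k$. Since $|z-\varepsilon^k|_1\le\ell_k$, we obtain

$$|\partial_jJ(\varepsilon^k)|=|\partial_jG_k(\varepsilon^k)|\le(c_++L)\,\ell_k.\qquad\square$$

## 3. CONVERGENCE OF THE IMPLICIT SCHEMES

### 3.1. Łojasiewicz inequality

As in [11], we rely on the following classical property of analytic functions.

**Theorem 3.1** (Łojasiewicz [7]). *If $f$ is real analytic near $a\in\mathbb R^N$, there are $\sigma,\kappa>0$ and $\theta\in\,]0,\frac12]$ such that*

$$|\nabla f(u)|_\infty\ge\kappa\,|f(u)-f(a)|^{1-\theta}\qquad\text{whenever }|u-a|_1<\sigma. \tag{12}$$

### 3.2. Convergence of the fields

**Theorem 3.2.** *Under the assumptions of Section 1.1, let $\delta,\eta\in[0,2[$ be not both zero. For any initial fields and any choice of solutions of (4)–(5), the sequences $(\varepsilon^k)$ and $(\tilde\varepsilon^k)$ converge to the same critical point of $J$.*

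*Proof.* By (11), $J(\varepsilon^k)$ is non-decreasing for $k\ge1$. By (1), $J(u)\to-\infty$ as $|u|_1\to\infty$. Hence $(\varepsilon^k)$ is bounded and has a limit point $a$, and $e_k=J(a)-J(\varepsilon^k)$ decreases to $0$.

Apply Theorem 3.1 to $J$ at $a$, and put $A=\lambda/(\theta\gamma\kappa)$. We claim that

$$\ell_k\le A\,(e_k^\theta-e_{k+1}^\theta)\qquad\text{whenever }|\varepsilon^k-a|_1<\sigma. \tag{13}$$

This is clear if $\ell_k=0$. Otherwise $e_k>0$ by (11), and $\kappa e_k^{1-\theta}\le\lambda\ell_k$ by (11) and (12). The concavity of $x\mapsto x^\theta$ then gives

$$e_k^\theta-e_{k+1}^\theta\ \ge\ \theta\,\frac{e_k-e_{k+1}}{e_k^{1-\theta}}\ \ge\ \theta\,\frac{\gamma\ell_k^2}{\lambda\ell_k/\kappa}\ =\ \frac{\ell_k}A .$$

Now consider

$$W_k=|\varepsilon^k-a|_1+A\,e_k^\theta .$$

Since $|\varepsilon^{k+1}-\varepsilon^k|_1\le\ell_k$, (13) shows that $W_k<\sigma$ implies $W_{k+1}\le W_k$. A subsequence of $(W_k)$ tends to $0$. The whole sequence is therefore eventually non-increasing and tends to $0$, so $\varepsilon^k\to a$.

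Finally, $\gamma\ell_k^2\le e_k\to0$. This gives $\tilde\varepsilon^k\to a$ and, by (11), $\nabla J(a)=0$. $\square$

**Remark 3.3.** Lemma 2.2 bounds the gradient at the *start* of the path, which is where the concavity inequality needs it. The bound of [11, Lem. 3.4] is at the end of the path. Combining a bound of that kind with concavity takes an additional argument linking two consecutive steps, as in [2].

## 4. RATE OF CONVERGENCE

The rates of [11, Thm. 5.1] follow from the same inequalities.

**Theorem 4.1.** *In the setting of Theorem 3.2, let $a$ be the limit, and let $\theta\in\,]0,\frac12]$ be an exponent for which $J$ satisfies (12) at $a$. There are $C,\tau>0$ such that, for all $k\geq1$,*

$$|\varepsilon^k-a|_1\le C\,k^{-\theta/(1-2\theta)}\quad\text{if }\theta<\tfrac12,\qquad\qquad|\varepsilon^k-a|_1\le C\exp(-\tau k)\quad\text{if }\theta=\tfrac12 .$$

*Proof.* If some $e_k$ with $k\ge1$ vanishes, the sequence is constant from then on. Assume that none does. For large $k$, summing (13) and combining (11) with (12) give

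$$|\varepsilon^k-a|_1\le A\,e_k^\theta,\qquad e_k-e_{k+1}\ge\nu\,e_k^{2-2\theta},\qquad\text{where }\nu=\gamma\kappa^2/\lambda^2 .$$

If $\theta=\frac12$, then $e_{k+1}\le(1-\nu)e_k$, and the decay is geometric. Otherwise put $p=1-2\theta>0$. By the convexity of $x\mapsto x^{-p}$,

$$e_{k+1}^{-p}-e_k^{-p}\ge p\,e_k^{-p-1}(e_k-e_{k+1})\ge p\nu .$$

Thus $e_k$ is at most a constant times $k^{-1/p}$, which gives the result. $\square$

**Remark 4.2.** If the Hessian of $J$ at $a$ is invertible, Taylor's formula gives (12) with $\theta=\frac12$. This is the case under the condition $\alpha>2T\|\mu\|_*^2\|O\|_*$ of [11, Rem. 5.2]. Indeed, the Hessian of $\langle\Psi|O|\Psi\rangle$ has entries bounded by $4\Delta T^2\|\mu\|_*^2\|O\|_*$. Its norm is therefore at most $4T\Delta T\|\mu\|_*^2\|O\|_*<2\alpha\Delta T$.

## APPENDIX: THE EXPLICIT SCHEME

The explicit scheme of [8] and [11, Appendix] is obtained from (4)–(5) by replacing $\mu^*(\cdot)$ with $\mu$, and $\delta$, $\eta$ with

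$$\delta^k_j=\frac{\alpha}{\alpha+\Delta T\operatorname{Re}\langle K\chi^{k-1}_j|\mu^2|K\psi^k_j\rangle},\qquad\eta^k_j=\frac{\alpha}{\alpha+\Delta T\operatorname{Re}\langle K^{-1}\chi^k_{j+1}|\mu^2|K^{-1}\psi^k_{j+1}\rangle}.$$

Each update thus relaxes from the most recent value of its coordinate, as the monotonicity computation in [11, Appendix] requires. We recover [11, Thm. 5.5].

**Theorem A.1.** *Under the assumptions of Section 1.1, if $\alpha>3\Delta T\|\mu\|_*^2\|O\|_*$, then the conclusions of Theorems 3.2 and 4.1 hold for the explicit scheme.*

*Proof.* Put $b=\Delta T\|\mu\|_*^2\|O\|_*$. The denominators above are at least $\alpha-b>0$, so the scheme is well defined and every edge is active. Formulas (6)–(8) and (10) do not depend on the update rule.

On a given edge, let $I$ and $R$ be the imaginary and real parts occurring in the update, so that

$$t-s=-\frac{I+\alpha s}{\alpha+\Delta T R}.$$

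By (8) and (10), $g'(s)=-2\Delta T(I+\alpha s)$ and $g''(s)=-2\Delta T(\alpha+\Delta TR)$. The update is therefore the Newton step $g'(s)=-g''(s)(t-s)$. By Taylor's formula, the mean of $g'$ over the edge is $c\,(t-s)$, where $c=\frac12g''(\xi)-g''(s)$ for some $\xi$ between $s$ and $t$.

Since $|g''+2\alpha\Delta T|\le2b\Delta T$ everywhere,

$$0<(\alpha-3b)\Delta T\le c\le(\alpha+3b)\Delta T .$$

The proof of Lemma 2.2 needs only the edge identity with $c$ between two positive constants. Hence (11) holds, and the proofs of Theorems 3.2 and 4.1 apply unchanged. $\square$
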